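# Is Sized Typing for Coq Conservative?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sized types let a proof assistant accept recursive and corecursive definitions that its syntactic checks reject. Do they also let it prove new theorems?

We study this question for CIC^∗, the calculus of Chan, Li and Bowman, with definitions read as abbreviations and with the other adjustments listed in Section 2.1. It has implicit sizes, an infinite size, mutual inductive and coinductive families, cumulative universes, an impredicative Prop and untyped conversion.

Assume function extensionality, propositional extensionality and unique choice. We show that CIC^∗ then proves exactly the same sentences of higher-order logic, with outermost type quantifiers, as the Calculus of Inductive Constructions with eliminators alone. This remains true when axioms of that logic are added to both sides at all universe levels. The proof builds a model of the sized calculus inside the unsized one, without excluded middle, the axiom of choice or ordinals. Statements about equality between types are not covered.

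## 1 Introduction

A proof assistant's policy on recursion is part of its logic. The most cautious policy accepts only the eliminator of each inductive type. Sized types accept much more. For instance, Coq's guard predicate rejects both `squash` and `pow2` below.

```coq
Fixpoint squash (x : Ord) : Ord :=
  match x with
  | Z     => Z
  | Su y  => squash (squash y)
  | Lim g => Lim (fun n => squash (g n))
  end.

CoFixpoint add (s t : Stream) : Stream :=
  Cons (hd s + hd t) (add (tl s) (tl t)).
CoFixpoint pow2 : Stream := Cons 1 (add pow2 pow2).
```

A sized type checker accepts them by assigning the types Ord^υ → Ord^υ to `squash` and Stream^υ → Stream^υ → Stream^υ to `add`. It then forgets the sizes by setting υ to the infinite size ∞.

Chan, Li and Bowman (2019) design CIC^∗ to bring this discipline to Coq. They find two obstacles. One is the cost of size inference. The other is trust: consistency is left as a conjecture, and their attempted model needs typed reduction, a size-irrelevance judgement and explicitly sized fixpoints.

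Even a consistency proof would only partly settle the matter of trust. A user who turns sized typing on wants to know that the resulting theorems were already theorems, and that the axioms of the development are still safe. This is not obvious. The size ∞ is usually explained as a closure ordinal, and for an infinitely branching type such as `Ord`, the usual construction of that ordinal needs choice.

So does sized typing prove anything new? We show that in higher-order logic, over three standard axioms, it does not.

Write **CIC** for the unsized calculus with eliminators only. Write **Ext** for function extensionality, propositional extensionality and unique choice. A *higher-order sentence* is built by implication and universal quantification over simple types, which are generated from Nat, Prop and type variables. It may also quantify over types. The sentence φ⁺ is φ with every universe level raised by one. Sections 3 and 6 give the precise definitions.

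**Theorem 1.1 (Conservativity).** *Let CIC^∗ be the calculus of Section 3. Let 𝒯 be a set of higher-order sentences closed under ⁺, and let φ be a higher-order sentence.*

1. *If CIC^∗ + Ext + 𝒯 proves φ, then CIC + Ext + 𝒯 proves φ⁺.*
2. *If all type quantifiers of φ are outermost, then one theory proves φ if and only if the other does.*

The set 𝒯 may be empty. It may also contain excluded middle, the axiom of choice at every level, or anti-classical principles such as Church's thesis. In each case the two theories are equiconsistent and prove the same theorems of higher-order arithmetic. We also show that sized programs have eliminator-only counterparts satisfying the higher-order specifications proved of them, with the same shift of levels (Theorem 6.3).

Section 2 outlines the argument, and Section 3 defines the calculi. Section 4 builds an untyped model inside CIC + Ext. Section 5 adds sizes and proves soundness, and Section 6 derives conservativity. We discuss earlier work in Section 7 and what remains open in Section 8.

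## 2 Overview

### 2.1 Comparison with Other Work

| | Sacchini (2011) | Chan (2022) | Laarakker et al. (2026) | This paper |
|---|---|---|---|---|
| Sizes | implicit | explicit | explicit | implicit |
| Infinite size | yes | no | no | yes |
| Justified in | set theory | extensional CIC | a realizability model | CIC + Ext |
| Metatheorem | normalization | consistency | consistency | higher-order conservativity |

*Table 1. Justifications of sized dependent types.*

Our presentation of CIC^∗ departs from the original in four ways.

- **Definitions are abbreviations.** The original rules recheck the body of a definition at each use. We unfold it instead, and read the side conditions on size variables after unfolding.
- **Mutual (co)fixpoints share one size variable.**
- **Constructor arguments obey the usual universe constraint** (Appendix A).
- **Conversion is more generous.** We erase the bare type annotations and let (co)fixpoints unfold anywhere. This only enlarges the set of derivations.

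As in the original, nested (co)inductive types are excluded.

### 2.2 Untyped Conversion

The standard set model does not validate β-reduction on ill-typed terms. Ours does not either, but it satisfies an inequality that is enough.

A term denotes a set of *tokens*, and reduction can only enlarge this set. A type is represented by a single token, and no denotation contains two different tokens of that kind. By confluence, convertible types must then be represented by the same token.

### 2.3 Sizes

A size is interpreted as the tuple of approximations that it selects, one for each (co)inductive family. These tuples form a complete lattice. The sizes are its least subset closed under successor and joins, and ∞ is the largest of them.

A fixpoint denotes an ordinary least fixed point, computed without reference to its size variable. Sizes are used only to prove that this value has the stated type, so no size-irrelevance judgement is needed.

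### 2.4 Universes

Without choice, we cannot pick a witness of smallness for each type in a family. Without excluded middle, we cannot test whether a product is a proposition or find its least universe level. We therefore store witnesses inside types, in a form that is the same at every level and vanishes when the type is a proposition. Lemma 4.1 provides this.

## 3 CIC^∗

### 3.1 Syntax

```
s, r    ::= υ+n | ∞                      sizes, with ∞+1 = ∞
U       ::= Prop | Type₀ | Type₁ | …     sorts, with Set = Type₀
e, t, u ::= x | U | Πx:t.u | λx.e | e e | I^s | c
          | case e of ⟨c ⇒ e_c⟩
          | fix_m ⟨f_k := e_k⟩ | cofix_m ⟨f_k := e_k⟩
```

An overline denotes a sequence. We write υ ∉ e when υ does not occur in e.

A *signature* is a finite list of blocks of mutually defined families. Each block is inductive or coinductive and has a parameter telescope Δ_p with variables p̄. Each family I has an index telescope Δ_I and a sort U_I. A constructor c of I has, at size s, the type

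ctype(c, s) = ΠΔ_p. ΠΘ_c^s. I^(s+1) p̄ t̄_c.

The telescope Θ_c^s consists of the nonrecursive arguments Θ_c, followed by the recursive ones. Nothing depends on a recursive argument, so listing them last is only a convention.

The k-th recursive argument has type ΠΞ_k. J_k^s ē_k if it is *counted*, and ΠΞ_k. J_k^∞ ē_k otherwise. Here J_k is a family of the same block. The original rules count the arguments with J_k = I; we allow any choice. Appendix A states when a signature is well formed.

### 3.2 Reduction and Convertibility

Reduction ▷ is the congruence closure of the following rules, and ≈ is the equivalence it generates.

```
(λx.e) a                           ▷  e[x := a]
λx.e x                             ▷  e               if x is not free in e
case (c p̄ ā) of ⟨… c ⇒ e_c …⟩      ▷  e_c ā           if c is fully applied
q_m                                ▷  e_m[f̄ := q̄]     where q_i = (co)fix_i ⟨f_k := e_k⟩
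```

Every left-linear higher-order pattern rewrite system whose critical pairs are trivial is confluent (van Oostrom and van Raamsdonk, 1994). The only critical pairs here are the two trivial ones between β and η. Hence ▷ is confluent.

### 3.3 Subtyping and Positivity

Write s ⊑ r if r = ∞, or if s = υ+m and r = υ+n with m ≤ n.

A *head* is a sort or a family I^s. Sorts are ordered by Prop ≤ Type₀ ≤ Type₁ ≤ …. We put I^s ≤ I^r when I is inductive and s ⊑ r, or when I is coinductive and r ⊑ s. A *spine* is a context

K ::= □ | Πx:t.K | K a.

Subtyping is the least preorder that contains ≈ and has K[h] ≤ K[h′] for all heads h ≤ h′.

A type u is *positive* in υ if υ ∉ u, or if u = K[J^s] with J inductive and υ ∉ K. *Negative* is defined in the same way with J coinductive. Up to conversion, these are the original positivity and negativity judgements.

**Lemma 3.1 (Inversion of subtyping).** *If t ≤ u, then either t and u have a common reduct, or they reduce to K[h] and K[h′] for one spine K and heads h ≤ h′.*

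**Proof.** No redex lies on a spine. Thus every reduct of K[h] is K′[h], where K′ comes from reducing the side terms of K. By confluence, K₁[h₁] ≈ K₂[h₂] implies that h₁ = h₂ and that K₁ and K₂ have a common reduct.

It follows that the relation "t ≈ u, or t ≈ K[h] and u ≈ K[h′] for some K and h ≤ h′" is transitive. It therefore contains subtyping. Further uses of confluence turn the conversions into reductions. ∎

### 3.4 Typing

Contexts are assumed well formed. The judgement Γ ⊢ e : t is generated by the following rules, where we leave Γ implicit.

- **(var)** x : t when (x : t) ∈ Γ.
- **(univ)** Prop : Type₁ and Typeᵢ : Typeᵢ₊₁.
- **(ind)** I^s : ΠΔ_p. ΠΔ_I. U_I.
- **(constr)** c : ctype(c, s).
- **(pi)** If t : U and x:t ⊢ u : U′, where U′ is U or Prop, then Πx:t.u : U′.
- **(lam)** If t : U and x:t ⊢ e : u, then λx.e : Πx:t.u.
- **(app)** If e : Πx:t.u and a : t, then e a : u[x := a].
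- **(conv)** If e : t, u : U and t ≤ u, then e : u.
- **(case)** Suppose that I may be eliminated into U, and that
  - e : I^(s+1) p̄ ā;
  - P : ΠΔ_I. I^(s+1) p̄ ī → U, where ī are the variables of Δ_I;
  - e_c : ΠΘ_c^s. P t̄_c (c p̄ ȳ) for each constructor c of I, where ȳ are the variables of Θ_c^s.

  Here the terms p̄ are substituted for the parameters throughout. Then case e of ⟨c ⇒ e_c⟩ : P ā e.
- **(fix), (cofix)** Suppose υ ∉ Γ, ē. Suppose that for each k we have t_k : U_k and f̄:t̄ ⊢ e_k : t_k[υ := υ+1]. Then (co)fix_m ⟨f_k := e_k⟩ : t_m[υ := s], provided each t_k is convertible to a type of the following form.
  - For fix: ΠΔ. Πx:I^υ ā. u, with I inductive, υ ∉ Δ, ā, and u positive in υ.
  - For cofix: ΠΔ. I^υ ā, with I coinductive, υ ∉ ā, and every entry of Δ negative in υ.

The other usual product rules follow from (pi) by cumulativity.

### 3.5 The Unsized Calculus

CIC has the same sorts, products and cumulativity. It has non-mutual inductive families with uniform parameters, each with its standard dependent eliminator. It has no sizes, fixpoints or coinductive types.

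Write x = y for Leibniz equality. In either calculus, Ext consists of the following axioms for every i.

```
ΠP Q:Prop. (P → Q) → (Q → P) → P = Q
ΠA:Typeᵢ. ΠB:A → Typeᵢ. Πf g:(Πx:A. B x). (Πx:A. f x = g x) → f = g
ΠA:Typeᵢ. (Πx y:A. x = y) → (ΠQ:Prop. (A → Q) → Q) → A
```

A theory *proves* φ if φ is inhabited, over some well-formed signature containing Nat, in a context made of finitely many of its axioms.

**Lemma 3.2 (Embedding).** *CIC embeds in CIC^∗ by annotating every family with ∞.*

**Proof.** Count all recursive arguments. Translate the eliminator with motive P and methods h_c to

fix ⟨f := λī x. case x of ⟨c ⇒ λā r̄. h_c ā r̄ v̄⟩⟩,

where v_k = λb̄. f ē′_k (r_k b̄) and ē′_k are the indices among ē_k. Give f the type ΠΔ_I. Πx:I^υ p̄ ī. P ī x. The body checks because I^υ and I^(υ+1) are subtypes of I^∞. The computation rules hold by reduction. ∎

## 4 An Untyped Model

From here on we reason inside CIC + Ext. The exceptions are inductions on terms, reductions, derivations and signatures. These are external, and they produce one proof in CIC + Ext for each instance.

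Sets are predicates. Ext gives proof irrelevance and extensional equality of sets, and it turns functional relations into functions. Impredicativity gives arbitrary unions and intersections, and hence least fixed points of monotone maps.

Fix N ≥ 2 such that i + 2 ≤ N for every Typeᵢ in the signature and derivations under consideration.

**Lemma 4.1 (Index sets).** *There is a type of* index sets*, each of which decodes to a type in Type_N. There is also a cumulative property of having* level i*, for 1 ≤ i ≤ N, such that every index set has level N and the following hold.*

1. *The index sets of level i are in bijection with a type in Typeᵢ₊₁.*
2. *Each index set of level i is in bijection with a type in Typeᵢ, and conversely.*
3. *There are operations that give dependent sums, subsets and powersets up to bijection. Each preserves every level.*
4. *Exactly one index set is empty, and it has level 1.*

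*All these types and bijections are given as functions of the data.*

The proof is in Appendix B.

### 4.1 Tokens and Values

A *family* is an index set together with a function from it to tokens. *Tokens* are defined inductively:

τ ::= atom(X, x) | code(w, 𝒮) | step(a, τ).

Here x is an element of the index set X, w and a are families, and 𝒮 is a set of subsets of the index set of w. Atoms and codes are called *leaves*. The token step(a, τ) says that an input containing a yields an output containing τ.

A token has level i if all the index sets in it do, hereditarily. The tokens of level i are in bijection with a type in Typeᵢ₊₁. To see this, repeat the inductive definition with the types given by Lemma 4.1(1, 2). By induction, the evident map to tokens is injective and its image is the tokens of level i.

*Entailment* ≤ is the least relation such that:

- ℓ ≤ ℓ for every leaf ℓ;
- step(a, τ) ≤ step(b, σ) if τ ≤ σ and each member of b is ≤ some member of a.

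*Coherence* ⌣ is defined by recursion on its left argument:

- two leaves cohere if and only if they are equal;
- a leaf and a step always cohere;
- step(a, τ) ⌣ step(b, σ) if and only if a ⌣ b implies τ ⌣ σ.

For sets and families, x ⌣ y means that every member of x coheres with every member of y.

**Lemma 4.2.** *Entailment is a preorder and coherence is symmetric. If τ ≤ τ′ and τ′ ⌣ σ, then τ ⌣ σ.*

**Proof.** Reflexivity and symmetry follow by induction on a token, and transitivity by induction on the middle token.

For the last claim, use induction on σ. The only nontrivial case has τ = step(a, τ₀), τ′ = step(a′, τ₀′) and σ = step(b, σ₀). Suppose a ⌣ b. The induction hypothesis for the members of b gives a′ ⌣ b, so τ₀′ ⌣ σ₀. The hypothesis for σ₀ gives τ₀ ⌣ σ₀. ∎

A *value* is a downward closed set of tokens, and ↓ denotes downward closure. A value x is a *clique* if x ⌣ x, so a clique contains at most one leaf. A value is *small* if it is ↓a for a family a. Define

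f · x = {τ | step(a, τ) ∈ f for some a ⊆ x},

Λh = ↓{step(a, τ) | τ ∈ h(↓a)}.

Both operations return values and are monotone.

**Lemma 4.3.** *Let h and h′ be monotone maps on values.*

1. *Λh · x ⊆ h(x), with equality when x is small.*
2. *Λ(x ↦ f · x) ⊆ f.*
3. *If f ⌣ f′ and x ⌣ x′, then f · x ⌣ f′ · x′.*
4. *If x ⌣ x′ always implies h(x) ⌣ h′(x′), then Λh ⌣ Λh′.*

**Proof.** For monotone h, the set in the definition of Λh is already downward closed. This gives (1).

For (2), let τ ∈ f · ↓a. Then step(b, τ) ∈ f for some b ⊆ ↓a, and step(a, τ) ≤ step(b, τ).

Part (3) is the definition of coherence. Part (4) holds because a ⌣ b implies ↓a ⌣ ↓b, by Lemma 4.2. ∎

For a set E of cliques, let ↑E be the set of cliques that contain a member of E. Call E *separated* if its members are small and, for a, b ∈ E, we have a ⌣ b exactly when a = b. Each x ∈ ↑E then contains a unique member of E, written ⌊x⌋. In particular E is the set of minimal elements of ↑E.

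The *table* of a function g from a separated set E to values is

tab g = Λ(z ↦ ⋃{g(a) | a ∈ E, a ⊆ z}).

Lemma 4.3 gives the first three of the following facts. The fourth follows by unfolding ≤.

- **(T1)** tab g · x = ⋃{g(a) | a ⊆ x}. This is g(⌊x⌋) when x ∈ ↑E.
- **(T2)** tab g ⊆ f if and only if g(a) ⊆ f · a for all a.
- **(T3)** tab g ⌣ tab g′ if and only if g(a) ⌣ g′(a) for all a.
- **(T4)** Suppose each a is ↓⌜a⌝ for a given family ⌜a⌝, and g(a) = ↓G_a. Then tab g = ↓{step(⌜a⌝, τ) | a ∈ E, τ ∈ G_a}.

Tables of functions with several arguments are formed by iteration. With no arguments, the table is the value itself.

Fix distinct atoms of level 1: one atom #k for each number k, and one for each constructor name. The *tuple* ⟨x₀, …, xₙ⟩ is the table of {#k} ↦ x_k. We write x.k for x · {#k}.

### 4.2 Semantic Types

For a family w and a subset σ of its index set, let w[σ] = ↓{w(i) | i ∈ σ}. Values of this form are *generated by* w.

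The code T = code(w, 𝒮) has *web* w and *basis* Bas T = {w[σ] | σ ∈ 𝒮}. It is a *semantic type* if its basis is separated. Its set of *elements* is ‖T‖ = ↑Bas T.

For a ∈ Bas T, let ⌜a⌝ be the restriction of w to w⁻¹(a), so that a = ↓⌜a⌝. The map a ↦ w⁻¹(a) identifies Bas T with a subset of a powerset. We may therefore use Bas T as an index set, and it has level i whenever T does.

If E is a separated set of values generated by w, put

[w, E] = code(w, {σ | w[σ] ∈ E}).

This is a semantic type with basis E. It has level i if the index set and the members of w do.

**Propositions.** For a proposition Q, let prop(Q) = [w, {∅ | Q}], where w is the empty family. It has an element if and only if Q holds, and then every clique is an element. By Lemma 4.1(4) there is only one empty family. Hence *every* [w, E] with w empty is equal to prop(∅ ∈ E).

**Products.** Let A be a semantic type, and let B_a be a semantic type for each a ∈ Bas A. Let w list the tokens step(⌜a⌝, τ) for a ∈ Bas A and τ in the web of B_a. Put

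Pi(A, B) = [w, {tab g | g(a) ∈ Bas B_a for all a}].

**Lemma 4.4 (Products).** *Pi(A, B) is a semantic type, and the following hold.*

1. *Its elements are the cliques f with f · a ∈ ‖B_a‖ for all a ∈ Bas A.*
2. *If A and all B_a have level i, so does Pi(A, B).*
3. *If B_a = prop(Q_a) for all a, then Pi(A, B) = prop(∀a. Q_a).*

**Proof.** The tables are separated by (T3) and generated by w by (T4). For (1), use (T2), taking g(a) = ⌊f · a⌋ in one direction. Part (2) is Lemma 4.1(3). In (3) the web is empty, and the basis contains ∅ exactly when every Q_a holds. ∎

**Sorts.** The *members* of Prop are the types prop(Q). The *members* of Typeᵢ are the semantic types of level i+1. For a sort U, let 𝐮(U) be the semantic type whose web lists the members of U and whose basis consists of their singletons.

Then 𝐮(Prop) has level 1 and 𝐮(Typeᵢ) has level i+2. Moreover, U ≤ U′ implies ‖𝐮(U)‖ ⊆ ‖𝐮(U′)‖. The shift by one is there because Type₀ is not closed under powersets.

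### 4.3 Interpretation of Terms

Section 5 defines a set of *stages*, with a successor operation and a fixed point ∞ of it. It also defines a clique 𝐈^α for each family I and stage α. For now we treat these as given.

Let π map size variables to stages, and extend it to sizes. Let γ map variables to values. The value ⟦e⟧ at (π, γ) is defined as follows.

- ⟦x⟧ = γ(x), ⟦U⟧ = {𝐮(U)} and ⟦I^s⟧ = 𝐈^π(s).
- ⟦λx.e⟧ = Λ(a ↦ ⟦e⟧_{x↦a}) and ⟦e a⟧ = ⟦e⟧ · ⟦a⟧.
- ⟦Πx:t.u⟧ is the set of all Pi(A, B) for semantic types A ∈ ⟦t⟧ and B_a ∈ ⟦u⟧_{x↦a}, where a ranges over Bas A.
- ⟦c⟧ = Λp̄. Λȳ. ⟨{c}, ȳ⟩, with one Λ for each parameter and argument.
- Let x = ⟦e⟧. Then ⟦case e of ⟨c ⇒ e_c⟩⟧ is the union of the values ⟦e_c⟧ · x.1 ⋯ x.n over those c for which c ∈ x.0 or c is the only branch. Here n is the number of arguments of c.
- ⟦(co)fix_m ⟨f_k := e_k⟩⟧ is component m of the least fixed point of v̄ ↦ ⟦ē⟧_{f̄↦v̄}.

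A case expression with one branch does not inspect the tag. This is what will let us eliminate a proof of an equation into data.

**Lemma 4.5 (Interpretation).**

1. *⟦e⟧ is monotone in γ and commutes with substitution of terms and of sizes.*
2. *If e ▷ e′, then ⟦e⟧ ⊆ ⟦e′⟧.*
3. *If γ ⌣ γ′ pointwise, then ⟦e⟧_γ ⌣ ⟦e⟧_γ′ for the same π.*

**Proof.** Part (1) is an induction on e, since every clause is compositional and monotone in the meanings of its subterms.

For the same reason, it suffices to check (2) on redexes. The β and η cases are Lemma 4.3(1, 2), and unfolding is the fixed point equation. For a case redex we have ⟦c p̄ ā⟧ ⊆ ⟨{c}, ⟦ā⟧⟩. Only the branch for c contributes, and its arguments are contained in ⟦ā⟧.

Part (3) is an induction on e. Variables, sorts and families are immediate. Abstractions, applications and constructors follow from Lemma 4.3(3, 4) and (T3).

- *Products.* Let Pi(A, B) and Pi(A′, B′) belong to the two sides. Coherent leaves are equal, so A = A′. Each a ∈ Bas A coheres with itself, so B_a = B′_a.
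- *Case expressions.* If there are several branches, the two tags cohere and hence are equal. Either way, both sides use the same branch, and Lemma 4.3(3) applies.
- *(Co)fixpoints.* Let h and h′ be the two operators, and let ȳ be the least fixed point of h′. Let x̄ be the union of all tuples of values that cohere componentwise with ȳ. Then h(x̄) ⌣ h′(ȳ) = ȳ, so h(x̄) ⊆ x̄. The least fixed point of h is therefore contained in x̄. ∎

From now on environments consist of cliques, so every ⟦e⟧ is a clique.

Say that t *denotes* T if T is a semantic type in ⟦t⟧. Write x ⊨ t if t denotes some T and x ∈ ‖T‖. By Lemma 4.5, **T is unique, and it does not change when t is reduced or γ is enlarged**. We use this constantly. When x ∈ Bas T, we call x *basic*.

**Lemma 4.6.** *The type Πx:t.u denotes if and only if t denotes and u denotes at every a ⊨ t. In that case, a clique f satisfies Πx:t.u if and only if f · a ⊨ u at every a ⊨ t. In both statements it is enough to consider basic a.*

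**Proof.** For basic a, unique choice collects the types denoted by u into a function B, and Lemma 4.4(1) applies. A general a contains ⌊a⌋. So u denotes B_⌊a⌋ at a, and f · a contains f · ⌊a⌋. ∎

These notions extend to telescopes one entry at a time. A sequence x̄ ⊨ Δ contains a unique basic sequence ⌊x̄⌋. Two basic sequences that cohere componentwise are equal.

## 5 Sizes and Soundness

### 5.1 (Co)Inductive Families

We construct the stages and prove Theorem 5.4 together, by induction on the number of blocks in the signature.

The data of a block are typed over the earlier blocks and contain no size variables. By soundness for the earlier blocks, its telescopes denote types of the stated sorts, and the terms t̄_c and ē_k satisfy their telescopes. The construction below treats each block separately. Adding a block therefore leaves the meaning of each earlier I^∞ unchanged.

A *point* of I is a basic sequence j = (p̄, ī) for Δ_p Δ_I.

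A *shape* at j is a pair (c, ā), where c is a constructor of I, the sequence ā is basic for Θ_c, and ⌊⟦t̄_c⟧⌋ = ī.

A *position* of this shape is a pair (k, b̄), where b̄ is basic for Ξ_k. Its *successor* is the point ⌊⟦ē_k⟧⌋ of J_k.

Let g assign a clique to each position. If U_I = Prop, put node(c, ā, g) = ∅. Otherwise put

node(c, ā, g) = ⟨{c}, ā, tab g(1, –), …, tab g(m, –)⟩.

Reading the tag and then applying (T3) gives the following fact.

**(N)** When U_I ≠ Prop, two nodes at the same point cohere if and only if they have the same shape and their functions g cohere pointwise.

Let E and E′ assign a set of cliques to each point. Define G(E, E′)_j to be the set of nodes at j such that each g(k, b̄) lies, at the successor point, in E if argument k is counted and in E′ otherwise. Put

F(E, E′) = ↑G(E, E′).

Let L be the complete lattice of assignments α of an upward closed set of cliques α_j to each point. Order it by ⊆ at inductive families and by ⊇ at coinductive ones. Joins are thus unions in the first case and intersections in the second. The map F : L × L → L is monotone. Define

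∞ = the least fixed point of α ↦ F(α, α),  α+1 = F(α, ∞).

The *tower* of a monotone map is the least subset of L closed under that map and under all joins, including the empty one. The **stages** are the tower of α ↦ α+1.

**Lemma 5.1.** *The element ∞ is a stage, ∞+1 = ∞, and α ≤ α+1 ≤ ∞ for every stage α.*

**Proof.** Let Φ be monotone. By induction over its tower, each member α satisfies α ≤ Φ(α) and lies below the least fixed point. The join of the tower belongs to the tower, and so does its image under Φ. Hence that join is the least fixed point.

It remains to show that the least fixed point β of F(–, ∞) is ∞. Since ∞ is a fixed point of this map, β ≤ ∞. Then F(β, β) ≤ F(β, ∞) = β, so ∞ ≤ β. ∎

To make each α_j a semantic type, we need a web w_j. It is the sum over n of families w_j^n. These are empty when n = 0 or U_I = Prop. Otherwise w_j^(n+1) lists the following tokens for every shape (c, ā) at j, where ā has length l:

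- step(#0, c);
- step(#k, τ), for 1 ≤ k ≤ l and τ in the web of the type of a_k;
- step(#(l+k), step(⌜b₁⌝, … step(⌜b_q⌝, τ) … )), for each position (k, b̄) and each τ in w^n at its successor.

If U_I = Typeᵢ, then w_j has level i+1. This follows by induction on n from Lemma 4.1(3, 4) and the universe constraint of Appendix A.

**Lemma 5.2 (Stages are types).** *For every stage α and point j, we have α_j = ↑E^α_j for a unique separated set E^α_j of values generated by w_j. Moreover, E^(α+1) = G(E^α, E^∞).*

**Proof.** For an inductive block, let M be the least fixed point of E ↦ G(E, E). Consider those a ∈ M_j such that a ⌣ b implies a = b for all b ∈ M_j. By (N) they are closed under G. Hence coherent members of M_j are always equal.

Call α ∈ L *good* if each α_j is ↑E_j for a set E_j that is separated, is generated by w_j, and is contained in M_j in the inductive case. The set E_j is determined by α_j, as its set of minimal elements.

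*F preserves goodness.* A function g into ↑E or ↑E′ lies above the function ⌊g⌋ into E or E′. So F(↑E, ↑E′) = ↑G(E, E′). The set G(E, E′)_j is separated by (N) and generated by w_j by (T4). Both facts are trivial when U_I = Prop. In the inductive case it is contained in G(M, M)_j = M_j.

*Joins preserve goodness.* Let 𝒜 be a set of good elements. At an inductive point, take the union of their sets E_j. It is separated because it lies in M_j.

At a coinductive point, let x belong to β_j for every β ∈ 𝒜. Write ⌊x⌋_β for the basic value that it contains at β, and put

x° = ⋃{⌊x⌋_β | β ∈ 𝒜}.

Then x° ⊆ x, so x° is a clique. It belongs to every β_j and is generated by w_j. If x° ⌣ y°, then ⌊x⌋_β = ⌊y⌋_β for every β, so x° = y°. The values x° therefore form the required set.

It follows that ∞ is good, since it lies in the tower of α ↦ F(α, α). Every stage is then good by induction. ∎

Finally, let 𝐈^α be the table of the function j ↦ {[w_j, E^α_j]}. It is a clique by (T3). By (T1), applying it to too few arguments gives only steps, and applying it to too many gives ∅. This proves the following.

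**(I)** The term I^s ā denotes a type T if and only if ⟦ā⟧ ⊨ Δ_p Δ_I. In that case T is a member of U_I, and ‖T‖ = π(s)_j for j = ⌊⟦ā⟧⌋.

Let α = π(s). By (I) and the definition of Pi, the basic sequences for Θ_c^s are exactly the sequences ȳ = (ā, tab g(1, –), …, tab g(m, –)) from which G(E^α, E^∞) forms its nodes. Lemmas 5.2 and 4.3(1) then give a second fact.

**(C)** For j = (p̄, ī), the members of E^(α+1)_j are exactly the nodes formed from a constructor c and a basic sequence ȳ for Θ_c^s with ⌊⟦t̄_c⟧⌋ = ī. Each such node is contained in ⟦c⟧ · p̄ · ȳ.

### 5.2 Soundness

**Lemma 5.3 (Spines).** *Suppose π and π′ agree on the size variables of K. Let h and h′ be sorts with h ≤ h′, or let them be I^s and I^r with π(s)_j ⊆ π′(r)_j at every point of I. If K[h] denotes T at (π, γ) and K[h′] denotes T′ at (π′, γ), then ‖T‖ ⊆ ‖T′‖.*

**Proof.** Use induction on K. If K is a product, both domains denote the same type. Apply the induction hypothesis at each basic value, and then Lemma 4.4(1).

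The value of a sort or a product contains no steps, so applying it to an argument denotes nothing. The only remaining cases are a bare sort and an applied family. They follow from Section 4.2 and (I). ∎

Write (π, γ) ⊨ Γ if γ(x) ⊨ t for every (x : t) ∈ Γ.

**Theorem 5.4 (Soundness).** *For each derivation of Γ ⊢ e : t in CIC^∗, the theory CIC + Ext proves that ⟦e⟧ ⊨ t at every (π, γ) ⊨ Γ.*

**Proof.** Use induction on the derivation. Note that ⟦t⟧ ⊨ U says that t denotes a member of U.

Rules (var) and (univ) are immediate. Rule (pi) follows from Lemmas 4.6 and 4.4(2, 3). Rule (lam) follows from Lemmas 4.6 and 4.3(1), because basic values are small. Rule (app) follows from Lemma 4.6 and substitution. Rules (ind) and (constr) follow from Lemma 4.6 with (I) and (C).

*Rule (conv).* By the premises, t and u denote types T and T′, and so do their respective reducts. Apply Lemma 3.1. If there is a common reduct, then T = T′. Otherwise Lemma 5.3 gives ‖T‖ ⊆ ‖T′‖, since s ⊑ r implies π(s) ≤ π(r) by Lemma 5.1.

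*Rule (case).* Let x = ⟦e⟧ and α = π(s). By (I), we have x ∈ (α+1)_j for a point j whose indices ī are contained in ⟦ā⟧. By (C), the value z = ⌊x⌋ is the node of a constructor c and a basic sequence ȳ, with

ī ⊆ ⟦t̄_c⟧ and z ⊆ ⟦c⟧ · ⟦p̄⟧ · ȳ.

By the premise for the motive, ⟦P⟧ · ī · z contains a member T of U. By monotonicity, both P ā e and P t̄_c (c p̄ ȳ) denote T. The premise for the branch gives ⟦e_c⟧ · ȳ ∈ ‖T‖.

Since I has a constructor, there are three reasons why the elimination may be allowed.

- If U_I ≠ Prop, then c ∈ x.0 and y_k ⊆ x.k for each k. The value of the case expression contains ⟦e_c⟧ · ȳ.
- If I is a singleton, then c is the only branch and every y_k is ∅. The same containment holds.
- If U = Prop, then T is a proposition with an element, so every clique is an element.

In each case the value of the case expression lies in ‖T‖.

*Rules (fix) and (cofix).* Let v̄ be the least fixed point that interprets the block. Since υ ∉ ē, it does not depend on π(υ). Since υ ∉ Γ, we may vary π(υ) and still satisfy Γ. Write "at α" for "at π[υ ↦ α]". We prove by induction over the stages that

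v_k ⊨ t_k at α, for every k.

Taking α = π(s) then gives the conclusion.

Suppose the claim holds at α. Extend γ by f̄ ↦ v̄. The premise for e_k gives ⟦e_k⟧ ⊨ t_k[υ := υ+1] at α. As ⟦e_k⟧ = v_k, this is the claim at α+1.

Now let α be the join of a set 𝒜 of stages at which the claim holds. By the premise t_k : U_k, the type t_k denotes at every stage. By confluence it reduces to a type of the form required by the rule, because reduction preserves that form. We replace t_k by this reduct and apply Lemma 4.6.

- For fix, take d̄ ⊨ Δ and x ⊨ I^υ ā at α. The join is a union at I, so by (I) there is β ∈ 𝒜 with x ⊨ I^υ ā at β. Since υ ∉ Δ, we also have d̄ ⊨ Δ at β. Hence v_k · d̄ · x ⊨ u at β. The type u also denotes at α, and it is positive in υ. If υ ∉ u we are done, and otherwise Lemma 5.3 carries the membership from β to α.
- For cofix, take d̄ ⊨ Δ at α, and let β ∈ 𝒜. We show d̄ ⊨ Δ at β one entry at a time. Each entry denotes at β because t_k does and the earlier entries are satisfied. It is negative in υ, so either it does not mention υ or Lemma 5.3 applies. Hence v_k · d̄ ∈ β_j, where j = ⌊⟦ā⟧⌋ does not depend on υ. The join is an intersection at I, so v_k · d̄ ∈ α_j. ∎

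## 6 Conservativity

### 6.1 The Axioms

**Lemma 6.1.** *Each instance of Ext, read in CIC^∗, is satisfied by a definable clique.*

**Proof.** By Lemma 4.6 and (T1), it suffices to give an element of the conclusion as a function of basic values for the hypotheses. The table of that function is the required clique.

The basic values of T → Prop are the tables of all predicates on Bas T. So for basic a and b, the Leibniz equation between them denotes prop(a = b).

For propositional extensionality, the hypotheses at prop(P) and prop(Q) say that P ↔ Q. The two codes are then equal.

For function extensionality, basic functions are tables. The hypothesis says that the two tabulated functions agree, so the tables are equal.

For unique choice, the hypotheses at T say that Bas T has exactly one member. That member is ⋃Bas T. ∎

### 6.2 Higher-Order Logic

Simple types and higher-order terms are given by the following grammar, with the usual typing.

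```
A, B ::= X | Prop | Nat | A → B
m, φ ::= x | O | S | λx.m | m m | φ → φ | Πx:A.φ | ΠX:Typeᵢ.φ
```

A *formula* is a term of type Prop, and a *sentence* is a closed formula. Equality and the other connectives have their impredicative definitions. These terms belong to both calculi, with Nat read as Nat^∞. The term m⁺ replaces each Typeᵢ in m by Typeᵢ₊₁.

A *matching* for a type variable X consists of a semantic type T_X, an actual type R_X of CIC + Ext, and a bijection θ_X : R_X → Bas T_X. Let R_A be the simple type A with each X read as R_X. We extend matchings to all simple types.

- For Prop, take 𝐮(Prop) and θ(Q) = {prop(Q)}. This is injective by propositional extensionality.
- For Nat, take the type denoted by Nat^∞, with θ(0) = ⟨{O}⟩ and θ(n+1) = ⟨{S}, θ(n)⟩. Reading tags shows that θ is injective. Its image is the set M of Lemma 5.2. This equals E^∞, because E^∞ ⊆ M and E^∞ is closed under G.
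- For A → B, take Pi(T_A, a ↦ T_B) and θ(g) = tab(θ_B ∘ g ∘ θ_A⁻¹). This is bijective by (T1).

Unique choice supplies the inverses. When γ(X) = {T_X} for each X, every simple type A denotes T_A.

**Lemma 6.2 (Agreement).** *Let m : A be a higher-order term. Fix matchings for its free type variables, and let ρ give a value in R_B to each free variable x : B. Put γ(X) = {T_X} and γ(x) = θ_B(ρ(x)). Then θ_A(m⁺[ρ]) ⊆ ⟦m⟧.*

**Proof.** Use induction on the typing of m. Variables and O are immediate. The cases of S and λ follow from (T2) and Lemma 4.3(1). Application follows from θ(g) · θ(r) = θ(g r) and monotonicity.

Implication follows from Lemma 4.4(3). So does quantification over A, because θ_A is onto Bas T_A.

Consider ΠX:Typeᵢ.φ. For each semantic type T of level i+1, Lemma 4.1(2) gives a type R_T : Typeᵢ₊₁ in bijection with Bas T. By the induction hypothesis and Lemma 4.4(3), the formula denotes

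prop(∀T. φ⁺[R_T]).

We must show that this proposition is equivalent to ∀R : Typeᵢ₊₁. φ⁺[R]. One direction is instantiation.

For the other, let R : Typeᵢ₊₁. Take an index set Y of level i+1 in bijection with R. Let T have the tokens atom(Y, y) as its web and their singletons as its basis. Then both (T, R) and (T, R_T) are matchings. By the induction hypothesis, the clique ⟦φ⟧_{X↦{T}} contains both prop(φ⁺[R]) and prop(φ⁺[R_T]). These leaves are therefore equal, so the two propositions are equivalent. ∎

### 6.3 The Main Theorems

**Theorem 6.3 (Transfer).** *Let Γ consist of instances of Ext and higher-order sentences ψ̄. Let φ be a formula with free type variables X̄ and free variables x̄ : Ā. Suppose that CIC^∗ derives*

Γ ⊢ t_k : Type_{i_k},  Γ ⊢ e_l : A_l[t̄],  Γ ⊢ e : φ[t̄, ē].

*Then in CIC + Ext + ψ̄⁺ one can define types R_k : Type_{i_k+1} and terms r_l : A_l[R̄], and prove φ⁺[R̄, r̄].*

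**Proof.** Choose N large enough for these derivations, and let π send every size variable to ∞. Interpret the instances of Ext by Lemma 6.1. By Lemma 6.2, each ψ denotes prop(ψ⁺). Since we assume ψ⁺, the value ∅ satisfies ψ. This gives γ with (π, γ) ⊨ Γ.

By Theorem 5.4, each t_k denotes a semantic type T_k of level i_k+1. Match it with R_k = R_{T_k}. Soundness also gives ⟦e_l⟧ ∈ ‖T_{A_l}‖, so we may put r_l = θ⁻¹(⌊⟦e_l⟧⌋).

We now have {T_k} ⊆ ⟦t_k⟧ and θ(r_l) ⊆ ⟦e_l⟧. By Lemmas 6.2 and 4.5(1), the type φ[t̄, ē] denotes prop(φ⁺[R̄, r̄]). By soundness it has the element ⟦e⟧. Hence φ⁺[R̄, r̄] holds. ∎

**Proof of Theorem 1.1.** Part (1) is Theorem 6.3 with no free variables, since 𝒯 is closed under ⁺. For (2), if all type quantifiers of φ are outermost, then φ⁺ implies φ by cumulativity. The converse direction is Lemma 3.2. ∎

Taking φ to be ΠP:Prop.P gives the following.

**Corollary 6.4 (Equiconsistency).** *Let 𝒯 be a set of higher-order sentences closed under ⁺. Then CIC^∗ + Ext + 𝒯 is consistent if and only if CIC + Ext + 𝒯 is.*

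Although Nat is the only datatype in the grammar, Theorem 6.3 reaches the others through t̄. For `squash`, let t̄ be `Ord`, and let ē be its constructors together with `squash`. Let φ state induction, injectivity and disjointness of the constructors, and the three recursion equations. The first three properties determine R up to isomorphism. We obtain a function on the ordinary type `Ord`, defined from eliminators and Ext, that satisfies those equations.

## 7 Related Work

### 7.1 Justifications of Sized Types

Giménez (1995) justifies guarded definitions by coding them with recursive schemes. Theorem 1.1 addresses the corresponding question for sized definitions, at the level of provability.

CIC^∗ descends from the calculus of Barthe, Grégoire and Pastawski (2006), whose normalization was left as a conjecture. Sacchini (2011, 2013) proves normalization for restricted variants with inductive types and with streams. Barras (2010, 2012) formalizes set-theoretic models of type-based termination in Coq. These are the closest earlier constructions to be carried out inside type theory. They rest on an axiomatized set theory and do not treat CIC^∗.

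Chan (2022) is closest in aim. He translates a calculus with explicit, higher-rank sizes into extensional CIC, but that calculus has no infinite size. Laarakker, Otten and van den Berg (2026) replace ∞ by parametric size quantifiers with additional axioms, which they justify by realizability. Both systems can quantify over sizes, which CIC^∗ cannot.

We know of no earlier conservativity theorem for a dependent type theory with an infinite size. Without sizes, Otten and van den Berg (2024) study conservativity over higher-order arithmetic for a type theory with one level of universes.

### 7.2 Ancestry of the Model

Step tokens come from graph models of the λ-calculus (Engeler, 1981). Models that respect reduction only as an inequality are studied by Plotkin (1994).

The closest ancestors of Section 4 are the models of Howe (1996) and Miquel (2000). Howe uses a consistency relation to ensure that an untyped term is approximated by at most one member of a type. Miquel treats types as values in coherence spaces and obtains universes, impredicativity and subtyping from inaccessible cardinals. Both work in classical set theory, without sizes.

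The collapse of proofs to ∅ is Aczel's (1999) trace encoding. Lee and Werner (2011) use it to handle the inclusion of Prop in the other universes, and a domain-theoretic version appears in Carneiro et al. (2026). Lemma 4.1 solves a strictness problem of the kind usually handled by realignment (Gratzer, Shulman and Sterling, 2022), which we do not assume. The use of towers in place of ordinals follows Schäfer and Smolka (2017).

## 8 Perspectives

The theorem has three limits.

First, it does not cover equality between types. The universes of the model contain codes, and two codes may differ even when the types they describe are equal. Whether CIC^∗ + Ext is conservative for *all* unsized statements remains open.

Second, it needs Ext on the unsized side. The terms produced by Theorem 6.3 use unique choice, so they satisfy their equations provably but need not compute.

Third, it says nothing about normalization or the cost of size inference.

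Within those limits, is sized typing for Coq conservative? It is. A higher-order theorem proved with implicit sizes, ∞ and coinduction can be proved again, one universe higher at worst, for a kernel that has none of them.

## Appendix A. Well-Formed Signatures

A block is well formed over the earlier blocks if the following conditions hold.

1. The data Δ_p, Δ_I, Θ_c, Ξ_k, t̄_c and ē_k mention only earlier blocks and contain no size variables.
2. The contexts Δ_p Δ_I, Δ_p Θ_c and Δ_p Θ_c Ξ_k are well formed.
3. In the context Δ_p Θ_c, the terms t̄_c have the types listed in Δ_I. In the context Δ_p Θ_c Ξ_k, the terms ē_k have the types listed in the parameter and index telescopes of J_k.
4. *(Universe constraint.)* Suppose U_I = Typeᵢ. Then every entry of Θ_c has sort Typeᵢ. For each k, either J_k has sort Prop, or J_k has sort at most Typeᵢ and every entry of Ξ_k has sort Typeᵢ.

A family is a *singleton* if it has one constructor, every entry of its Θ_c has sort Prop, and every J_k has sort Prop.

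The family I may be eliminated into U if U = Prop, or U_I ≠ Prop, or I has no constructors, or I is a singleton.

## Appendix B. Proof of Lemma 4.1

A *partial element* of a type A is a proposition P together with a function P → A. It is *defined* when P holds. We proceed in three steps.

**Carriers.** A *carrier* is a sequence A = (A₁, …, A_N), where A_k is a partial element of Type_k, subject to two conditions:

- A_N is defined;
- if k < N and A_k is defined, then A_{k+1} is defined and equals A_k in Type_{k+1}.

Its elements are those of A_N. It has level i if Aᵢ is defined.

A carrier of level i is determined by its first i entries. Conversely, any such initial sequence whose last entry is defined extends to a carrier by repetition. So the carriers of level i are in bijection with a type in Typeᵢ₊₁.

Each R : Typeᵢ gives a carrier of level i, undefined below i and equal to R from i onward. In particular, Prop and each proposition give carriers of level 1.

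Given a carrier A and a carrier B(a) for each element a, define their product as follows. Its k-th entry is defined when A_k and every B(a)_k are defined. Its value is then Πa:A_k. B(a)_k, where a is transported along A_k = A_N. Consecutive entries are equal by function extensionality and proof irrelevance, because Π is the same type former at every level. The product has level i whenever all its inputs do.

**Subsets of carriers.** Next consider pairs (A, P), where P is a predicate on the carrier A. The elements of the pair are those of A that satisfy P, and its levels are those of A.

Subsets are formed by strengthening P. The powerset is a subset of the carrier A → Prop. For a dependent sum, let the fibre over a and p : P(a) be a subset of the carrier B(a, p). We represent an element of the sum by the relation that holds of it alone. This exhibits the sum as a subset of the carrier

Πa:A. Πp:P(a). B(a, p) → Prop.

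All three operations preserve every level. Unique choice supplies the inverses of the required bijections.

**Index sets.** An *index set* is a partial element of the type of such pairs which, whenever it is defined, has an element. It has level i if, whenever it is defined, its value has level i.

An index set determines a pair, namely the sum of its value over the proposition that it is defined. We decode the index set as the type of elements of that pair. Conversely, a pair determines the index set that has it as value and is defined exactly when it has an element. Both passages preserve levels, and both preserve elements up to bijection. This gives (2) and (3).

The index sets of level i form a subset of the partial elements of the pairs of level i. This gives (1).

An index set with no elements is undefined. By Ext there is exactly one undefined partial element, and it has level 1 vacuously. This gives (4). ∎
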